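# Duality and saddle-point type optimality with $r$ multipliers for generalized nonlinear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce generalized subconvexlike functions of order $r$ by a condition on $r+1$ points. Order one is the hypothesis under which Yang, Yang and Teo proved their theorem of alternative and their duality theorems. We extend these theorems to every order, with $r$ multipliers in place of one. In particular, if a generalized fractional program has a compact domain, lower semicontinuous denominators, and lower semicontinuous perturbed optimality systems of order $r$, then the dual formed from the maximum of $r$ Lagrangians has no gap. The multipliers are strictly positive. Their number does not depend on the numbers of variables, ratios and constraints, and it cannot be lowered in general. The proofs rest on a separation theorem: a closed subset $A$ of a normed space can be separated from every disjoint open convex set by $r$ half-spaces if and only if any $r+1$ points of $A$ have a nontrivial convex combination in $A$.

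*Keywords:* Generalized fractional programming; Generalized subconvexlikeness; Theorems of alternative; Polyhedral separation; Duality theorems; Saddle points

## 1. Introduction

The subject of this paper is the generalized fractional program

$$
\bar\theta=\inf_{x\in K}\Big\{\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}\ \Big|\ h_j(x)\le0,\ j=1,\dots,m\Big\}. \tag{P}
$$

Here $K\subset\mathbb R^N$, all functions are real valued on $K$, and every $g_i$ is positive. We allow $m=0$, and we assume that (P) has a feasible point.

Duals of (P) were constructed by Crouzeix, Ferland and Schaible [1] for linear data, and by Jagannathan and Schaible [2] and Xu [3] for convex data. In [4], Yang, Yang and Teo replaced convexity by the generalized subconvexlikeness of [5]. For lower semicontinuous data on a compact set, they proved a theorem of alternative with one strictly positive multiplier, and deduced that two duals of (P) have no gap. Later, Flores-Bazán, Hadjisavvas and Vera [6] and Ruiz Galán [7] found necessary and sufficient conditions for Gordan-type alternatives with one multiplier. Recently, Chandrasekaran et al. [8] gave a topological criterion for hidden convexity. None of these results applies when a single multiplier does not exist, as commonly happens with integer variables or disjunctive constraints.

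In that situation one can use several multipliers at once [9]. Baes, Oertel and Weismantel [10] used $2^d$ of them for convex programs with $d$ integer variables, under a Slater-type condition. Basu et al. [11] studied certificates over more general sets through their Helly numbers. The underlying geometric question is how many half-spaces are needed to separate a set $A\subset\mathbb R^N$ from an arbitrary disjoint open convex set. Averkov [12] proved that this number is at most the Helly number of $A$, with equality for discrete $A$. In the discrete case, Hoffman [13] had identified the Helly number with the largest number of vertices of a polytope that meets $A$ exactly in its vertices. For closed $A$, Conforti and Di Summa [14] showed that the Helly bound loses at most a factor $N+1$. This whole factor is lost for convex bodies, so the Helly bound does not give the single multiplier of [4].

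In this paper we first determine the number of half-spaces exactly, for every closed subset of a normed space. From this we derive two theorems of alternative with $r$ multipliers, each with a converse. Next we prove duality theorems for (P) whose case $r=1$ contains Theorems 3.2 and 3.3 of [4]. For every compact $K$ we also find the least number of multipliers that serves all convex fractional programs on $K$. Finally, under the hypothesis of order $r$, we characterize the existence of saddle points. The new content lies in the orders $r\ge2$. The converses concern families of systems, and they do not assert that the hypothesis is necessary for one fixed system.

## 2. Theorems of alternative

Throughout, $r$ is a positive integer, $\Gamma$ is a nonempty set, and $Y$ is a real normed space with dual $Y^*$. Further, $S\ne Y$ is a convex cone in $Y$ that contains $0$ and has nonempty interior, and $S^*$ is its dual cone. For $Y=\mathbb R^n$ we take $S=\mathbb R^n_+$. Vector inequalities, including strict ones, are read componentwise, and $e=(1,\dots,1)^T$.

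**Definition 2.1.** A convex combination is *proper* if at least two of its weights are positive. A set $A\subset Y$ is *convex of order $r$* if any points $a_0,\dots,a_r\in A$, not necessarily distinct, have a proper convex combination in $A$.

Order $r$ implies order $r+1$, and it is preserved by intersection with a convex set. A closed set has order one exactly when it is convex. Indeed, a nonconvex closed set contains the two ends of an open segment that misses it. Valentine's three point property [15], which asks for a whole segment, implies order two.

**Definition 2.2.** A function $f:\Gamma\to Y$ is *generalized subconvexlike of order $r$* if the closed cone

$$
Z(f)=\operatorname{cl}\{tf(x)+s\mid t\ge0,\ x\in\Gamma,\ s\in S\}
$$

is convex of order $r$.

Fix $\rho\in\operatorname{int}S$. A point $w$ lies in $Z(f)$ exactly when, for each $\epsilon>0$, there are $z\in\Gamma$ and $k>0$ with $\epsilon\rho+w-kf(z)\in S$. Thus generalized subconvexlikeness in the sense of [4,5] says that $\alpha f(x)+(1-\alpha)f(y)\in Z(f)$ for all $x,y\in\Gamma$ and $\alpha\in(0,1)$. Since $Z(f)+S\subset Z(f)$, this is equivalent to convexity of $Z(f)$, that is, to order one. Lemma 2.3 below expresses order $r$ directly in terms of points of $\Gamma$.

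For given points $a_0,\dots,a_r$ we write

$$
M(a_0,\dots,a_r)=\operatorname{conv}\{(a_i+a_j)/2\mid i<j\}.
$$

Every point of this polytope is a proper convex combination of the $a_j$.

The next lemma is the main step. Placing one point of $A$ on each separating hyperplane is an idea of Bell [16] and Scarf [17] for lattices. For a general closed set, new contact points may accumulate at old ones, and finite subsets need not inherit the order. We prevent accumulation by condition (b) below. The auxiliary minimization is in the spirit of the mean value inequalities of Clarke and Ledyaev [18].

**Lemma 2.1.** *Let $A\subset\mathbb R^n$ be closed and convex of order $r$, and let $C$ be a nonempty compact convex set disjoint from $A$. Then there are $s\le r$ affine functions $\ell_1,\dots,\ell_s$, all negative on $C$, such that $A\subset\bigcup_i\{\ell_i\ge0\}$.*

**Proof.** We use the Euclidean norm. Call a family $(a_i,\ell_i)_{1\le i\le s}$, with $a_i\in A$ and $\ell_i$ affine, a *frame* if the following conditions hold for each $i$, where $D=\operatorname{conv}(C\cup\{a_1,\dots,a_s\})$:

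(a) $\ell_i(a_i)=0$, and $\ell_i<0$ on $C\cup\{a_j\mid j\ne i\}$;

(b) $\ell_i(y)\ge-\|y-a_i\|^2$ for all $y\in A$;

(c) $A\cap D=\{a_1,\dots,a_s\}$.

The empty family is a frame. By (a), every $\ell_i$ is negative at every proper convex combination of the points of a frame. Such a combination is therefore none of the $a_i$, and by (c) it is not in $A$. Hence every frame has $s\le r$.

Take a frame of maximal length, and suppose that some $b\in A$ satisfies $\ell_i(b)<0$ for all $i$. We shall construct a longer frame. Choose $\eta>0$ such that all $\ell_i$ are negative on the closed ball $U$ with center $b$ and radius $\eta$. Consider the problem

$$
\text{minimize }\ J=\beta+\eta^{-2}\|w-b\|^2\quad\text{subject to}\quad d\in D,\ \ w\in\mathbb R^n,\ \ 0<\beta\le1,\ \ (1-\beta)d+\beta w\in A. \tag{2.1}
$$

For fixed $d\in D$, the choice $w=d+(b-d)/\beta$ is feasible and gives $J=\beta+O((1-\beta)^2)$ as $\beta\uparrow1$. So the infimum is less than $1$. We may restrict attention to triples with $J\le1$, and these have $w\in U$.

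We claim that $\beta$ is bounded away from zero on these triples. Otherwise there are points $y_\nu=(1-\beta_\nu)d_\nu+\beta_\nu w_\nu\in A$ with $w_\nu\in U$ and $\beta_\nu\to0$. After passing to a subsequence, they converge to a point of $A\cap D$. By (c) this point is some $a_i$; for $s=0$ we already have a contradiction. On the compact convex set

$$
L=\operatorname{conv}\big(C\cup U\cup\{a_j\mid j\ne i\}\big)
$$

we have $\ell_i\le-c$ for some $c>0$. Write $y_\nu=a_i+t_\nu(q_\nu-a_i)$ with $q_\nu\in L$ and $t_\nu\ge\beta_\nu>0$. By (b),

$$
ct_\nu\le-\ell_i(y_\nu)\le t_\nu^2\|q_\nu-a_i\|^2 .
$$

The first inequality gives $t_\nu\to0$. As $L$ is bounded, the two inequalities together are then impossible. This proves the claim.

By compactness, (2.1) has a solution $(d,w,\beta)$, with $w\in U$ and $0<\beta<1$. Put

$$
a=(1-\beta)d+\beta w,\qquad \zeta=w-b,\qquad \ell(y)=2\beta\,\zeta^T(y-a).
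$$

The triple $(a,d,\beta)$ minimizes

$$
\beta'+\eta^{-2}\big\|d'+(y-d')/\beta'-b\big\|^2
$$

over $(y,d',\beta')\in A\times D\times(0,1]$. Varying $y$ alone gives $\|\zeta+(y-a)/\beta\|^2\ge\|\zeta\|^2$, that is,

$$
\ell(y)\ge-\|y-a\|^2,\qquad\forall y\in A .
$$

The first order conditions in $d'$ and in $\beta'$ give, respectively,

$$
\zeta^T(d'-d)\le0\quad\forall d'\in D,\qquad\qquad \zeta^T(a-d)=\eta^2\beta^2/2>0 .
$$

Hence $\ell<0$ on $D$. Also $\ell_i(a)\le\beta\ell_i(w)<0$ for each $i$. So (a) and (b) remain true when $(a,\ell)$ is added to the family.

A point of $\operatorname{conv}(D\cup\{a\})$ outside $D\cup\{a\}$ has the form

$$
(1-t)d'+ta=(1-t\beta)d''+t\beta w,\qquad 0<t<1,\quad d',d''\in D .
$$

If it belonged to $A$, then $(d'',w,t\beta)$ would be feasible in (2.1) with a smaller value of $J$. So (c) remains true as well. This contradicts the maximality of the frame. □

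**Theorem 2.1 (Separation theorem).** *For a nonempty closed set $A\subset Y$, the following are equivalent:*

(i) *$A$ is convex of order $r$;*

(ii) *for every nonempty open convex set $O$ disjoint from $A$, the set $A$ is covered by at most $r$ closed half-spaces disjoint from $O$.*

**Proof.** Assume (i), and translate so that $0\in O$. The set $W=\{\xi\in Y^*\mid \xi\le1\text{ on }O\}$ is weak\* compact. Since $O$ is open, every $\xi\in W$ satisfies $\xi<1$ on $O$.

Let $E\subset A$ be finite and nonempty. For each $I\subset E$ whose convex hull meets $O$, choose $c_I\in O\cap\operatorname{conv}I$. Let $C\subset O$ be the convex hull of $0$ and the points $c_I$. Apply Lemma 2.1 to $C$ and $A\cap\operatorname{span}E$. It shows that $E=E_1\cup\dots\cup E_r$, where each $\operatorname{conv}E_k$ misses $C$ and some $E_k$ may be empty. By the choice of $C$, each $\operatorname{conv}E_k$ misses $O$. The usual separation theorem gives $\xi^k\in W$ with $\xi^k\ge1$ on $E_k$.

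Consequently the weak\* closed sets

$$
\{(\xi^1,\dots,\xi^r)\in W^r\mid \max_k\xi^k(y)\ge1\},\qquad y\in A,
$$

have the finite intersection property. Take a common point and discard its zero components. The half-spaces $\{\xi^k\ge1\}$ satisfy (ii).

Conversely, suppose that $a_0,\dots,a_r\in A$ have no proper convex combination in $A$. Then the compact convex set $M(a_0,\dots,a_r)$ has an open convex neighborhood $O$ disjoint from $A$. If $r$ half-spaces cover $A$, one of them contains two of the $a_j$. It contains their midpoint and so meets $O$. □

**Theorem 2.2 (Basic theorem of alternative).** *A function $f:\Gamma\to Y$ is generalized subconvexlike of order $r$ if and only if, for every convex cone $T$ with $S\subset T\ne Y$, exactly one of the following holds:*

(I) *$f(x)\in-\operatorname{int}T$ for some $x\in\Gamma$;*

(II) *there are $\xi^1,\dots,\xi^r\in T^*\setminus\{0\}$ such that $\max_k\xi^k(f(x))\ge0$ for all $x\in\Gamma$.*

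**Proof.** Nonzero elements of $T^*$ are negative on $-\operatorname{int}T$, so (I) and (II) never hold together.

Let $f$ have order $r$, and let (I) fail. Then $Z(f)$ misses the open set $O=-\operatorname{int}T$, because $0\notin O$ and $O-S\subset O$. By Theorem 2.1, $Z(f)$ is covered by $r$ half-spaces $\{\xi^k\ge c_k\}$ that miss $O$, with repetitions allowed. Since $O$ is invariant under positive scaling, $\xi^k\in T^*$ and $c_k\ge0$. This gives (II).

Conversely, suppose that $y_0,\dots,y_r\in Z(f)$ have no proper convex combination in $Z(f)$. Put $M=M(y_0,\dots,y_r)$, and choose $\epsilon>0$ such that $M+\epsilon\rho$ misses $Z(f)$. The set

$$
O=\{t(w+\epsilon\rho)-s\mid t>0,\ w\in M,\ s\in\operatorname{int}S\}
$$

is open and convex, contains $M$, and misses $Z(f)$. The cone $T=-\operatorname{cl}O$ contains $S$ and has interior $-O$. Thus $T\ne Y$ and (I) fails. If (II) held, the inequality $\max_k\xi^k\ge0$ would extend from $f(\Gamma)$ to $Z(f)$. One $\xi^k$ would then be nonnegative at two of the $y_j$, and hence at a point of $M\subset O$. This is impossible. □

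We turn to nonstrict systems and strictly positive multipliers.

**Lemma 2.2.** *Let $f:\Gamma\to\mathbb R^n$ be generalized subconvexlike of order $r$, and suppose that $Z(f)\cap(-\mathbb R^n_+)=\{0\}$. Then there are $\lambda^1,\dots,\lambda^r>0$ such that $\max_k(\lambda^k)^Tf(x)\ge0$ for all $x\in\Gamma$.*

**Proof.** For $\eta>0$ let $T_\eta=\{y\mid y+\eta(e^Ty)e\ge0\}$. If $Z(f)\cap(-T_\eta)$ contained a unit vector for arbitrarily small $\eta$, a limit of these vectors would lie in $Z(f)\cap(-\mathbb R^n_+)$. So (I) fails for some $T_\eta$, and (II) holds. The cone $T_\eta^*$ is generated by the rows of $I+\eta ee^T$. Its nonzero elements are therefore strictly positive. □

If $\Gamma$ is a compact topological space and $f:\Gamma\to\mathbb R^n$ has lower semicontinuous components, then $f(\Gamma)+\mathbb R^n_+$ is bounded below. It is also closed, being the projection of the closed set $\{(x,y)\mid f(x)\le y\}$ along a compact factor.

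**Lemma 2.3.** *Let $\Gamma$ be compact, let $f:\Gamma\to\mathbb R^n$ be lower semicontinuous, and let $f(x)\le0$ be inconsistent on $\Gamma$. Then $Z(f)\cap(-\mathbb R^n_+)=\{0\}$. Moreover, $f$ is generalized subconvexlike of order $r$ if and only if, for any $x_0,\dots,x_r\in\Gamma$, there are proper convex weights $\alpha_j$, a point $z\in\Gamma$ and a number $k\ge0$ with*

$$
kf(z)\le\sum_{j=0}^r\alpha_jf(x_j). \tag{2.2}
$$

**Proof.** Put $A=f(\Gamma)+\mathbb R^n_+$. Every $y\in Z(f)$ is a limit of points $t_\nu a_\nu$ with $t_\nu>0$ and $a_\nu\in A$. As $A$ is closed and $0\notin A$, the $t_\nu$ are bounded, and we may assume $t_\nu\to t$. If $t>0$, then $y/t\in A$. If $t=0$, then $y\ge0$, since $A$ is bounded below. Thus

$$
Z(f)=\{y\mid y\ge tf(x)\text{ for some }t\ge0,\ x\in\Gamma\}.
$$

The first assertion and the necessity of (2.2) follow.

Now assume (2.2), and let $y_j\ge t_jf(x_j)$ for $0\le j\le r$. If some $t_j=0$, the midpoint of $y_j$ and any other $y_i$ lies in $Z(f)$. Otherwise the weights proportional to $\alpha_j/t_j$ give a proper convex combination of the $y_j$ in $Z(f)$. □

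**Theorem 2.3.** *Let $\Gamma$ be compact and let $f:\Gamma\to\mathbb R^n$ be lower semicontinuous. Assume that $f-\epsilon$ is generalized subconvexlike of order $r$ for a sequence of vectors $\epsilon\in\mathbb R^n_+\setminus\{0\}$ tending to $0$. Then $f(x)\le0$ is inconsistent on $\Gamma$ if and only if there are $\lambda^1,\dots,\lambda^r>0$ such that*

$$
\max_{1\le k\le r}(\lambda^k)^Tf(x)>0,\qquad\forall x\in\Gamma. \tag{2.3}
$$

**Proof.** Clearly (2.3) implies inconsistency. If the system is inconsistent, then $0$ lies outside the closed set $f(\Gamma)+\mathbb R^n_+$, and so does some $\epsilon$ of the sequence. Apply Lemmas 2.3 and 2.2 to $f-\epsilon$. For each $x$, one of the resulting multipliers satisfies $(\lambda^k)^Tf(x)\ge(\lambda^k)^T\epsilon>0$. □

**Corollary 2.1.** *Let $\Gamma$ be compact and let $f:\Gamma\to\mathbb R^n$ be lower semicontinuous. The following are equivalent:*

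(i) *any $x_0,\dots,x_r\in\Gamma$ satisfy (2.2) with $k=1$, for some $z\in\Gamma$ and some proper convex weights;*

(ii) *whenever $B$ is a nonnegative matrix and $Bf(x)\le b$ is inconsistent on $\Gamma$, there are $\lambda^1,\dots,\lambda^r>0$ with $\max_k(\lambda^k)^T(Bf(x)-b)>0$ on $\Gamma$.*

**Proof.** Property (i) passes to $Bf-b-\epsilon e$. If $Bf\le b$ is inconsistent, so is $Bf\le b+\epsilon e$ for small $\epsilon>0$. Lemma 2.3 and Theorem 2.3 now give (ii).

Suppose that (i) fails at $x_0,\dots,x_r$. The polyhedron $M(f(x_0),\dots,f(x_r))-\mathbb R^n_+$ misses $f(\Gamma)$. Write it as $\{y\mid By\le b\}$. Then $B\ge0$, because the recession cone contains $-\mathbb R^n_+$. The polyhedron contains all the midpoints, so no $\lambda>0$ makes $\lambda^T(Bf-b)$ positive at two of the $x_j$. Hence (ii) fails. □

**Remark 2.1.** Theorems 2.1 and 2.2 of [4] are contained in the case $r=1$ of Theorems 2.2 and 2.3 above.

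**Remark 2.2.** For $A\subset\mathbb R^N$, a closed convex set with nonempty interior is called $A$-free if its interior misses $A$. By Zorn's lemma, each such set lies in a maximal one. For nonempty closed $A$, Theorem 2.1 therefore says that all maximal $A$-free sets are polyhedra with at most $r$ facets exactly when $A$ is convex of order $r$. For discrete $A$ this follows from [12,13]. We know of no earlier proof for general closed sets.

## 3. Duality of generalized fractional programming

Write $F=(f_1,\dots,f_p)^T$, $G=(g_1,\dots,g_p)^T$ and $h=(h_1,\dots,h_m)^T$. The Lagrangians used in [3,4] are

$$
GL(x,u,v)=\frac{u^TF(x)+v^Th(x)}{u^TG(x)},\qquad
GK(x,v)=\max_i\frac{f_i(x)}{g_i(x)}+\sum_{j=1}^mv_j\max_i\frac{h_j(x)}{g_i(x)} .
$$

With them we form the duals

$$
\sup_{u^1,\dots,u^r>0,\ v^1,\dots,v^r>0}\ \inf_{x\in K}\ \max_{1\le k\le r}GL(x,u^k,v^k), \tag{$D_1^r$}
$$

$$
\sup_{v^1,\dots,v^r>0}\ \inf_{x\in K}\ \max_{1\le k\le r}GK(x,v^k). \tag{$D_2^r$}
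$$

Their values are denoted by $v(D_1^r)$ and $v(D_2^r)$. For $r=1$ they are the duals $(D_1)$ and $(D_2)$ of [4].

**Theorem 3.1 (Weak duality).** *We have $v(D_1^r)\le v(D_2^r)\le\bar\theta$.*

**Proof.** Scale $(u,v)$ so that $e^Tu=1$. Then $u^TG(x)$ lies between the least and the greatest $g_i(x)$, so $h_j/u^TG\le\max_ih_j/g_i$. Also $u^TF/u^TG\le\max_if_i/g_i$. Hence $GL(x,u,v)\le GK(x,v)$. At a feasible point, $GK(x,v)\le\max_if_i(x)/g_i(x)$. □

There is thus no gap if $\bar\theta=-\infty$, and we assume from now on that $\bar\theta$ is finite. For $\epsilon\ge0$ put

$$
\Phi_\epsilon=(F-\bar\theta G+\epsilon e,\ h),\qquad
\Psi_\epsilon=\Big(\max_i(f_i-\bar\theta g_i)+\epsilon,\ h\Big).
$$

By the definition of $\bar\theta$, the systems $\Phi_\epsilon\le0$ and $\Psi_\epsilon\le0$ are inconsistent on $K$ when $\epsilon>0$.

**Theorem 3.2.** *Suppose that $\Phi_\epsilon$ is generalized subconvexlike of order $r$ on $K$ for a sequence $\epsilon\downarrow0$.*

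(i) *If $K$ is compact and $\Phi_0$ and $G$ are lower semicontinuous, then $v(D_1^r)=v(D_2^r)=\bar\theta$.*

(ii) *Without compactness or semicontinuity, the same conclusion holds if all $g_i\ge\gamma$ for some $\gamma>0$ and*

$$
Z(\Phi_\epsilon)\cap(-\mathbb R^{p+m}_+)=\{0\},\qquad\forall\epsilon>0. \tag{3.1}
$$

(iii) *If $G$ is bounded above, then (3.1) is necessary for $v(D_1^r)=\bar\theta$.*

**Proof.** In case (i) the $g_i$ have a positive lower bound, and Lemma 2.3 gives (3.1). So (i) follows from (ii).

For (ii), take $\epsilon$ from the sequence. Lemma 2.2 gives $(u^k,v^k)>0$, $1\le k\le r$, such that each $x\in K$ satisfies

$$
(u^k)^T\big(F(x)-\bar\theta G(x)\big)+(v^k)^Th(x)\ge-\epsilon\,e^Tu^k \tag{3.2}
$$

for some $k$. Dividing by $(u^k)^TG(x)\ge\gamma e^Tu^k$, we get $GL(x,u^k,v^k)\ge\bar\theta-\epsilon/\gamma$. Thus $v(D_1^r)\ge\bar\theta-\epsilon/\gamma$. Let $\epsilon\downarrow0$ and use Theorem 3.1.

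For (iii), let all $g_i\le\gamma'$ and fix $\epsilon>0$. Choose positive multipliers with $\max_kGL(x,u^k,v^k)\ge\bar\theta-\epsilon/\gamma'$ on $K$. Then each $x$ satisfies (3.2) for some $k$. With $\lambda^k=(u^k,v^k)$, it follows that $\max_k(\lambda^k)^Ty\ge0$ on $Z(\Phi_\epsilon)$. No nonzero $y\le0$ satisfies this inequality. □

**Theorem 3.3.** *Suppose that $K$ is compact, that $\Psi_0$ and $G$ are lower semicontinuous, and that $\Psi_\epsilon$ is generalized subconvexlike of order $r$ on $K$ for a sequence $\epsilon\downarrow0$. Then $v(D_2^r)=\bar\theta$.*

**Proof.** Let all $g_i\ge\gamma>0$. Apply Lemmas 2.3 and 2.2 to $\Psi_\epsilon$, and scale the multipliers to the form $(1,v^k)$. For each $x\in K$ there are $i$ and $k$ with

$$
f_i(x)-\bar\theta g_i(x)+(v^k)^Th(x)\ge-\epsilon .
$$

Division by $g_i(x)$ gives $GK(x,v^k)\ge\bar\theta-\epsilon/\gamma$. Let $\epsilon\downarrow0$ and use Theorem 3.1. □

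The order also controls the original dual $(D_1^1)$ when the numerators are nonnegative and all constraints are kept in $K$.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2(i), let $m=0$, $F\ge0$, and $g_i\le\kappa g_j$ on $K$ for all $i,j$. Then*

$$
v(D_1^1)\le\bar\theta\le\big(1+(r-1)\kappa\big)\,v(D_1^1).
$$

*The constant is best possible for all $r$ and all $\kappa\ge1$.*

**Proof.** The case $\bar\theta=0$ is clear. For $0<t<\bar\theta$, choose $u^k>0$ with $e^Tu^k=1$ such that each $x$ satisfies $(u^k)^TF(x)\ge t\,(u^k)^TG(x)$ for some $k$. For this $k$ and $u=u^1+\dots+u^r$,

$$
u^TF(x)\ge t\,(u^k)^TG(x),\qquad u^TG(x)\le\big(1+(r-1)\kappa\big)(u^k)^TG(x).
$$

Letting $t\uparrow\bar\theta$ proves the estimate.

For sharpness take $K=\{1,\dots,r\}$ and $p=r$. Let $(f_i(x),g_i(x))$ be $(1,1)$ for $x=i$ and $(0,\kappa)$ otherwise. Among $r+1$ points two coincide, so the hypotheses hold by Lemma 2.3. Here $\bar\theta=1$. For $e^Tu=1$, the Lagrangian at $x$ is $u_x/(u_x+\kappa(1-u_x))$, which increases with $u_x$. Hence $v(D_1^1)=1/(1+(r-1)\kappa)$. □

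We next find the exact number of multipliers belonging to a given domain. Say that (P) has *convex data* if $f_i$, $-g_i$ and $h_j$ are continuous and convex on $\operatorname{conv}K$, and either $F\ge0$ or $G$ is affine. The set $K$ need not be convex.

**Theorem 3.4.** *For a nonempty compact set $K\subset\mathbb R^N$, the following are equivalent:*

(i) *$K$ is convex of order $r$;*

(ii) *$v(D_1^r)=v(D_2^r)=\bar\theta$ for every feasible problem (P) on $K$ with convex data, whatever $p$ and $m$ are;*

(iii) *$v(D_2^r)=\bar\theta$ for every feasible problem (P) on $K$ with $p=1$, $g_1=1$, and $f_1$ and $h$ affine.*

**Proof.** For convex data, the components of $\Phi_\epsilon$ are convex. Under (i), any $x_0,\dots,x_r\in K$ have a proper convex combination $z\in K$, and then $\Phi_\epsilon$ satisfies (2.2) with $k=1$. Lemma 2.3 and Theorem 3.2 give (ii). Clearly (ii) implies (iii).

Suppose that $a_0,\dots,a_r\in K$ have no proper convex combination in $K$, and put $M=M(a_0,\dots,a_r)$. Since $a_0\notin M$, there is an affine $f_1$ with $f_1(a_0)=1$ and $f_1\le0$ on $M$. Let the affine system $h\le0$ describe the polytope $\operatorname{conv}(M\cup\{a_0\})$. All its points other than $a_0$ are proper convex combinations of the $a_j$. So $a_0$ is the only feasible point, and $\bar\theta=1$.

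Each Lagrangian $f_1+v^Th$ is affine and nonpositive on $M$, so it is positive at no more than one $a_j$. The maximum of $r$ Lagrangians is therefore nonpositive at some $a_j$. Thus $v(D_2^r)\le0$, and (iii) fails. □

**Example 3.1.** Let $K=Q\cap(\mathbb Z^d\times\mathbb R^{N-d})$, with $Q$ compact and convex. Among $2^d+1$ points of $K$, two have integer parts that agree modulo $2$, and their midpoint is in $K$. So $2^d$ multipliers suffice for convex data, with no constraint qualification. For $Q=[0,1]^N$, the points of $\{0,1\}^d\times\{0\}$ show that fewer do not. The parity argument and the number $2^d$ are those of [10,12,16,17].

**Example 3.2.** For a triangle-free graph $H$ on $q\ge3$ vertices, let

$$
K_H=\{x\in\mathbb R^q_+\mid e^Tx=1,\ \min(x_i,x_j)\le2/5\text{ for every edge }ij\}.
$$

Encoding a graph by notches in a polytope is an idea of Kojman, Perles and Shelah [19].

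Suppose that the midpoint of $x,y\in K_H$ violates the constraint of the edge $ij$. After exchanging $i$ and $j$ if necessary, $x_i>2/5\ge x_j$ and $y_j>2/5\ge y_i$. Also $x_i+x_j>3/5$ and $y_i+y_j>3/5$. So $x_i$ and $y_j$ are the only coordinates of $x$ and $y$ that exceed $2/5$. Three points of $K_H$ with all midpoints outside $K_H$ would therefore give a triangle in $H$.

Now let $K=K_H\times K_{H'}$, with $H$ and $H'$ triangle-free. If six points of $K$ had all midpoints outside $K$, we could color each pair by a factor in which its midpoint fails. Every two-coloring of the pairs of six points has a monochromatic triangle, which we have just excluded. Hence $K$ is convex of order five, and five multipliers suffice for every problem on $K$ with convex data.

Neither splitting $K$ into convex pieces nor the Helly bound gives a constant here. A cover of $K$ by convex subsets needs at least as many members as the chromatic number of $H$, which can be arbitrarily large [20]. The Helly number of $K$ is at least $q$, because $K$ contains a convex set of dimension $q-1$.

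**Remark 3.1.** For $r=1$, Theorems 3.2(i) and 3.3 give Theorems 3.2 and 3.3 of [4]. The proofs in [4] invoke an alternative whose hypothesis also involves shifts of the constraints. Lemma 2.2 shows that these shifts are not needed.

## 4. Saddle-point type optimality criteria of generalized fractional programming

Let $\Lambda=\{u\in\mathbb R^p_+\mid e^Tu=1\}$ and $\Omega=(\Lambda\times\mathbb R^m_+)^r$. For $\omega=(u^k,v^k)_{k\le r}\in\Omega$, put $GL_r(x,\omega)=\max_kGL(x,u^k,v^k)$. No compactness or semicontinuity is assumed in this section.

**Definition 4.1.** A pair $(\bar x,\bar\omega)\in K\times\Omega$ is a *$GL_r$-saddle point* of (P) if

$$
GL_r(\bar x,\omega)\le GL_r(\bar x,\bar\omega)\le GL_r(x,\bar\omega),\qquad\forall x\in K,\ \omega\in\Omega .
$$

The familiar exact penalty condition is the weakest constraint qualification for such points.

**Theorem 4.1.** *Let $\bar x$ be an optimal solution of (P), and let $\Phi_0$ be generalized subconvexlike of order $r$ on $K$. Then there is a $GL_r$-saddle point $(\bar x,\bar\omega)$ if and only if, for some $c\ge0$,*

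$$
\max_i\big(f_i(x)-\bar\theta g_i(x)\big)+c\sum_{j=1}^m\max\{h_j(x),0\}\ge0,\qquad\forall x\in K. \tag{4.1}
$$

*At such a saddle point, $(\bar v^k)^Th(\bar x)=0$ for every $k$ that attains the maximum in $GL_r(\bar x,\bar\omega)$.*

**Proof.** Since $\bar x$ is feasible, $GL_r(\bar x,\omega)\le\bar\theta$ for all $\omega$. Equality holds when $v^1=0$ and $u^1$ selects a largest ratio. Hence $(\bar x,\bar\omega)$ is a saddle point exactly when $GL_r(\cdot,\bar\omega)\ge\bar\theta$ on $K$. With $\bar\lambda^k=(\bar u^k,\bar v^k)$, this reads

$$
\max_k(\bar\lambda^k)^T\Phi_0(x)\ge0,\qquad\forall x\in K. \tag{4.2}
$$

The left side of (4.1) equals $\max_{\lambda\in\Pi}\lambda^T\Phi_0(x)$, where $\Pi=\Lambda\times[0,c]^m$. So (4.2) implies (4.1) for large $c$.

Conversely, assume (4.1), and let $T=\{y\mid\lambda^Ty\ge0\text{ for all }\lambda\in\Pi\}$. This cone contains $\mathbb R^{p+m}_+$ and is not the whole space. Its dual cone is generated by the polytope $\Pi$. By (4.1), $\Phi_0(K)$ misses $-\operatorname{int}T$. Theorem 2.2 gives $r$ nonzero elements of $T^*$ satisfying (4.2), and we may scale them to lie in $\Pi$.

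Finally, let $k$ attain the maximum at $\bar x$. Then

$$
(\bar u^k)^T\big(F(\bar x)-\bar\theta G(\bar x)\big)+(\bar v^k)^Th(\bar x)=0 .
$$

Both terms are nonpositive, so both vanish. □

**Remark 4.1.** Let $r=1$ in Theorem 4.1, and suppose that $h(x^0)<0$ for some $x^0\in K$. Theorem 2.2 gives a nonzero $(u,v)\ge0$ with $u^T(F-\bar\theta G)+v^Th\ge0$ on $K$. Evaluation at $x^0$ shows that $u\ne0$, so (4.1) holds. Thus Theorem 4.1 contains Theorem 4.1 of [4], with its constraint qualification read as Slater's condition.

## References

[1] J.-P. Crouzeix, J.A. Ferland, S. Schaible, Duality in generalized linear fractional programming, Math. Programming 27 (1983) 342–354.

[2] R. Jagannathan, S. Schaible, Duality in generalized fractional programming via Farkas' lemma, J. Optim. Theory Appl. 41 (1983) 417–424.

[3] Z.K. Xu, Duality in generalized nonlinear fractional programming, J. Math. Anal. Appl. 169 (1992) 1–9.

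[4] X.M. Yang, X.Q. Yang, K.L. Teo, Duality and saddle-point type optimality for generalized nonlinear fractional programming, J. Math. Anal. Appl. 289 (2004) 100–109.

[5] X.M. Yang, Alternative theorems and optimality conditions with weakened convexity, Opsearch 29 (1992) 125–135.

[6] F. Flores-Bazán, N. Hadjisavvas, C. Vera, An optimal alternative theorem and applications to mathematical programming, J. Global Optim. 37 (2007) 229–243.

[7] M. Ruiz Galán, A theorem of the alternative with an arbitrary number of inequalities and quadratic programming, J. Global Optim. 69 (2017) 427–442.

[8] V. Chandrasekaran, T. Duff, J.I. Rodriguez, K. Shu, Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112, 2025.

[9] B. Müller, G. Muñoz, M. Gasse, A. Gleixner, A. Lodi, F. Serrano, On generalized surrogate duality in mixed-integer nonlinear programming, Math. Program. 192 (2022) 89–118.

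[10] M. Baes, T. Oertel, R. Weismantel, Duality for mixed-integer convex minimization, Math. Program. 158 (2016) 547–564.

[11] A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel, S. Weltge, Optimality certificates for convex minimization and Helly numbers, Oper. Res. Lett. 45 (2017) 671–674.

[12] G. Averkov, On maximal $S$-free sets and the Helly number for the family of $S$-convex sets, SIAM J. Discrete Math. 27 (2013) 1610–1624.

[13] A.J. Hoffman, Binding constraints and Helly numbers, Ann. New York Acad. Sci. 319 (1979) 284–288.

[14] M. Conforti, M. Di Summa, Maximal $S$-free convex sets and the Helly number, SIAM J. Discrete Math. 30 (2016) 2206–2216.

[15] F.A. Valentine, A three point convexity property, Pacific J. Math. 7 (1957) 1227–1235.

[16] D.E. Bell, A theorem concerning the integer lattice, Stud. Appl. Math. 56 (1977) 187–188.

[17] H.E. Scarf, An observation on the structure of production sets with indivisibilities, Proc. Natl. Acad. Sci. USA 74 (1977) 3637–3641.

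[18] F.H. Clarke, Yu.S. Ledyaev, Mean value inequalities in Hilbert space, Trans. Amer. Math. Soc. 344 (1994) 307–324.

[19] M. Kojman, M.A. Perles, S. Shelah, Sets in a Euclidean space which are not a countable union of convex subsets, Israel J. Math. 70 (1990) 313–342.

[20] J. Mycielski, Sur le coloriage des graphes, Colloq. Math. 3 (1955) 161–162.
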